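# Eigenvalues of banded autocovariance estimators for high dimensional linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Banded sample autocovariance matrices are consistent in the operator norm. At a positive lag they are not symmetric, so this consistency does not carry over to their eigenvalues. We find the limit of their eigenvalue distribution when the population autocovariance matrix is spatially stationary and ergodic, for example Toeplitz, and the data have a Gaussian component. The limit depends on the bandwidth $l_n$ and the sample size $n$ only through $\kappa=\lim \log n/(2l_n)$, and it is given by a variational formula. The usual polynomial bandwidths lead to a Brown measure, which in general differs from the eigenvalue distribution of the population matrix. For Toeplitz autocovariance matrices with finitely many diagonals, we prove that the eigenvalue distribution is estimated consistently if and only if $\limsup l_n/\log n$ does not exceed an explicit constant. Multivariate $AR(1)$ processes are treated as an example.

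**Keywords** High dimensional data · Autocovariance matrix · Banding · Non-normal matrix · Brown measure

## 1 Introduction

Banding is a standard way to estimate a large covariance matrix when the variables have a natural order. For independent observations it was analysed by Bickel and Levina (2008), and optimal rates were found by Cai et al. (2010). Bhattacharjee and Bose (2014), Guo et al. (2016) and Furmańczyk (2021) extended the method to autocovariance matrices of time series. For recent work on robust autocovariance estimation see Xu et al. (2026). All these papers measure the error in a matrix norm.

Let
$$\mathbf X_t=\sum_{j=0}^\infty \Psi_j\varepsilon_{t-j}\tag{1}$$
be a $p$-dimensional linear process, where the $\varepsilon_t$ are i.i.d. with mean zero and covariance matrix $\Sigma$. Fix a lag $k\ge1$ and put $\Gamma_k=E\mathbf X_t\mathbf X_{t-k}'=(\gamma_{ij})$. From $\mathbf X_1,\dots,\mathbf X_n$ we form
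$$\hat\Gamma_k=\frac1{n-k}\sum_{t=k+1}^n\mathbf X_t\mathbf X_{t-k}'=(\hat\gamma_{ij}),\qquad \mathbf B_l(\hat\Gamma_k)=\big(\hat\gamma_{ij}\mathbf 1(|i-j|\le l)\big),$$
where $p=p(n)\to\infty$ and $l=l_n$ is a positive integer.

We ask whether $\mathbf B_l(\hat\Gamma_k)$ estimates the eigenvalues of $\Gamma_k$. At lag zero this follows from norm consistency and Weyl's inequality, but at positive lags that inequality is not available. The eigenvalues have a direct meaning. For an $AR(1)$ process with $\Gamma_0=\mathbf I$, the matrix $\Gamma_1$ is the coefficient matrix, and its non-real eigenvalues are read as oscillating modes. The eigenvalues are also the poles of the resolvent, whose value at zero is the estimator $\mathbf B_l^{-1}(\hat\Gamma_k)$ studied by Furmańczyk (2021).

Our main result (Theorem 1) states that the eigenvalue distribution of $\mathbf B_l(\hat\Gamma_k)$ converges to a measure $\mu_\kappa$ with
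$$\int\log|z-x|\,\mu_\kappa(dx)=\inf_{|s|<\kappa}g_z(s),\qquad \kappa=\lim_{n\to\infty}\frac{\log n}{2l_n}.$$
Here $g_z$ is a convex function determined by the population autocovariances, and the right side is read as $g_z(0)$ if $\kappa=0$. From this we obtain a sharp threshold for consistency (Theorem 2).

For example, let $\Gamma_1$ have entries $b$ on the subdiagonal, $c$ on the superdiagonal and zeros elsewhere, with $b>c>0$. Its eigenvalues are real. Their distribution is estimated consistently if and only if
$$\limsup_{n\to\infty}\frac{l_n}{\log n}\le\frac1{\log(b/c)}.\tag{2}$$
For wider bands the estimated eigenvalues concentrate on an ellipse, although the error in the operator norm still tends to zero at a polynomial rate.

Earlier work on spectra of sample autocovariance matrices concerns the unbanded matrix with $p$ proportional to $n$. See Bhattacharjee and Bose (2016) for symmetrized versions, and Bose and Hachem (2020) and Yao and Yuan (2022) for the matrix itself. The eigenvalues of large Toeplitz band matrices were described by Schmidt and Spitzer (1960) and Hirschman (1967). Adding small noise to *all* entries of such a matrix changes their limit (Basak et al. 2019, 2020; Sjöstrand and Vogel 2021). To our knowledge, the dependence of the limit on the width of the noisy band has not been determined before, even for independent noise.

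Section 2 gives the assumptions, and Sect. 2.1 the main results. In Sects. 2.2 and 2.3 we check the assumptions for linear processes and compute the limit for tridiagonal autoregressions. Section 2.4 relates the results to the literature, and Sect. 2.5 concludes. The proofs are collected in the Appendix.

## 2 The limit distribution of the eigenvalues

For a $p\times p$ matrix $\mathbf M$, let $\mu(\mathbf M)$ be the probability measure with mass $1/p$ at each eigenvalue, counted with algebraic multiplicity. The *potential* of a measure $\mu$ is the function $z\mapsto\int\log|z-x|\,\mu(dx)$. We put $[p]=\{1,\dots,p\}$ and $D_n=\max_{i,j}|\hat\gamma_{ij}-\gamma_{ij}|$.

Let $\mathbf A=(a_{ij})_{i,j\in\mathbb Z}$ be a real random array which is stationary and ergodic under the shift $(i,j)\mapsto(i+1,j+1)$. We suppose that $|a_{ij}|\le\bar a_{i-j}$ for a summable non-random sequence $(\bar a_d)$. Toeplitz, periodic and quasi-periodic matrices are special cases. A realization of $\mathbf A$ is fixed before the data are generated, and $\langle\cdot\rangle$ denotes the mean over realizations.

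If $\sum_d\bar a_de^{|sd|}<\infty$, then $\mathbf A^s=(e^{s(i-j)}a_{ij})$ is a bounded operator on $\ell^2(\mathbb Z)$. For $z\in\mathbb C$ we define
$$\mathbf R_s=(\mathbf A^s-z)(\mathbf A^s-z)^*,\qquad g_z(s)=\tfrac12\big\langle(\log \mathbf R_s)_{00}\big\rangle\in[-\infty,\infty).$$
Thus $g_z(s)$ is the logarithm of the Fuglede–Kadison determinant of $\mathbf A^s-z$. By Brown (1986), $z\mapsto g_z(0)$ is the potential of a compactly supported probability measure, the *Brown measure* of $\mathbf A$. In particular, $g_z(0)$ is finite for almost every $z$. In the Toeplitz case $a_{ij}=a_{i-j}$, with symbol $a(\zeta)=\sum_da_d\zeta^d$, we have
$$g_z(s)=\frac1{2\pi}\int_0^{2\pi}\log|a(e^{s+\mathrm i\theta})-z|\,d\theta.\tag{3}$$

We use the following conditions.

**(C1)** $|\gamma_{ij}|\le\bar a_{i-j}$ for all $i,j$, and $\sum_{j\in[p]}|\gamma_{ij}-a_{ij}|\le n^{-1/2}$ for all but $o(p/\log n)$ rows $i$.

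**(C2)** For a fixed $\tau>0$, the sample has the law of $(\mathbf Y_t+\tau\mathbf Z_t)_{t\le n}$, where the $\mathbf Z_t$ are i.i.d. $N(\mathbf 0,\mathbf I)$ and independent of $(\mathbf Y_t)$.

**(C3)** $\log p=o(n)$, $l=o(n)$ and $l\log n=o(p)$.

Condition (C1) says that $\Gamma_k$ is a section of $\mathbf A$, up to boundary effects. The bandwidth belongs to one of the following regimes.

**(L$_\kappa$)**, for $0<\kappa<\infty$: $\log n/(2l)\to\kappa$, $\sum_d\bar a_de^{h|d|}<\infty$ for all $h<\kappa$, and $D_n=\mathcal O_P(n^{-1/2+\epsilon})$ for all $\epsilon>0$.

**(L$_0$)** $lD_n=\mathcal O_P(n^{-\gamma})$ for some $\gamma>0$, and one of the following holds:

- (a) $l\ge n^\gamma$ and $\sum_{|d|>x}\bar a_d=\mathcal O(x^{-\alpha})$ for some $\alpha>0$;
- (b) $l/\log n\to\infty$ and $\sum_d\bar a_de^{h|d|}<\infty$ for some $h>0$.

### 2.1 The main results

Put $U_0(z)=g_z(0)$, and $U_\kappa(z)=\inf_{|s|<\kappa}g_z(s)$ for $\kappa>0$.

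**Theorem 1** *Let $0\le\kappa<\infty$. For almost every realization of $\mathbf A$ the following holds. If (C1)–(C3) and (L$_\kappa$) are satisfied, then for almost every $z$,*
$$\frac1p\log\big|\det(\mathbf B_l(\hat\Gamma_k)-z)\big|\to U_\kappa(z)\quad\text{in probability}.\tag{4}$$
*Moreover, $\mu(\mathbf B_l(\hat\Gamma_k))$ converges weakly in probability to a non-random probability measure $\mu_\kappa$ whose potential equals $U_\kappa$ almost everywhere. In particular, $\mu_0$ is the Brown measure of $\mathbf A$.*

The constraint $|s|<\kappa$ has a simple origin. Conjugation by $\mathrm{diag}(e^{si})$ preserves eigenvalues and inflates the outermost sampling errors to size $e^{|s|l}n^{-1/2}$, which is small when $|s|<\kappa$. This leads to the upper bound in (4). Most of the proof is devoted to the lower bound.

Formula (3) immediately gives the following.

**Corollary 1** *If $\mathbf A$ is Toeplitz with symbol $a$, and (C1)–(C3) and (L$_0$) hold, then the limit is the law of $a(e^{\mathrm i\theta})$ with $\theta$ uniform on $[0,2\pi]$.*

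Now let $a(\zeta)=\sum_{d=-q}^{q'}a_d\zeta^d$, where $q,q'\ge1$ and $a_{-q}a_{q'}\ne0$. Let $s_1(z)\le\dots\le s_{q+q'}(z)$ be the logarithms of the moduli of the roots of $\zeta^q(a(\zeta)-z)$, and put
$$\kappa_*=\sup_{z\in\mathbb C}\max\{s_q(z),-s_{q+1}(z)\}.$$

**Theorem 2** *Let $\Gamma_k=(a_{i-j})_{i,j\in[p]}$ with $a$ as above. Suppose that (C2) and (C3) hold, that $\max(q,q')\le l\le n^{1/2-\gamma}$ for some $\gamma>0$, and that $D_n=\mathcal O_P(n^{-1/2+\epsilon})$ for all $\epsilon>0$. Then $\mu(\mathbf B_l(\hat\Gamma_k))-\mu(\Gamma_k)\to0$ weakly in probability if and only if*
$$\limsup_{n\to\infty}\frac{l_n}{\log n}\le\frac1{2\kappa_*},$$
*where $1/0=\infty$. We have $0\le\kappa_*<\infty$, and $\kappa_*>0$ exactly when the curve $a(e^{\mathrm i\theta})$ has non-zero winding number about some point.*

Under the assumptions of Theorem 2, the operator norm error is at most $(2l+1)D_n$. It therefore tends to zero on both sides of the threshold.

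### 2.2 Remarks on the conditions for linear processes

Let $\|\cdot\|_{(1,1)}$ denote the maximal absolute column sum. The constants below do not depend on $p$.

**Proposition 1** *Let $\log p=o(n)$.*

*(i) Suppose the process (1) is Gaussian and the eigenvalues of its spectral density matrix lie between two positive constants. Then (C2) holds and $D_n=\mathcal O_P(\sqrt{n^{-1}\log p})$.*

*(ii) Suppose $\sum_j\|\Psi_j'\|_{(1,1)}\le C$ and $\max_iE|\varepsilon_{t,i}|^{2\beta}\le C$ for some $\beta\ge2$. Let the process be observed with independent $N(\mathbf 0,\tau^2\mathbf I)$ measurement errors, which leave $\Gamma_k$ unchanged. Then (C2) holds and $D_n=\mathcal O_P(p^{2/\beta}n^{-1/2})$.*

Thus the bound on $D_n$ in (L$_\kappa$) holds in case (i) if $\log p=n^{o(1)}$. It holds in case (ii) if all moments are bounded and $p$ is polynomial in $n$.

**Remark A** In the Gaussian case, Bhattacharjee and Bose (2014) and Furmańczyk (2021) use $l\asymp(n/\log p)^{1/(2\alpha+2)}$ for tails of order $x^{-\alpha}$. In case (i), this choice satisfies (L$_0$)(a) whenever $\log p\le n^{1-\delta}$ for some $\delta>0$. It therefore leads to the Brown measure.

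**Remark B** Let $\mathbf X_t=\Phi\mathbf X_{t-1}+\varepsilon_t$ with $\Sigma=\mathbf I$. Suppose $\Phi$ is the section of a stationary ergodic matrix $\tilde\Phi$ with finitely many diagonals and operator norm at most $\rho<1$. Then $\Gamma_k=\sum_j\Phi^{j+k}(\Phi')^j$. Define $\mathbf A$ by the same series with $\tilde\Phi$. The $j$th terms of both series have $\mathcal O(j+1)$ diagonals and entries bounded by $\rho^{2j+k}$, and they agree in rows farther than $C(j+1)$ from the boundary. Hence, if $\log^2n=o(p)$, (C1) holds with exponentially decaying $\bar a_d$ and $\mathcal O(\log n)$ exceptional rows.

### 2.3 Remarks on tridiagonal AR(1) processes

Let $b>c>0$, and let $(v_i)$ be a stationary ergodic sequence with $b+c+|v_i|\le\rho<1$. Let $\Phi$ be tridiagonal with $\Phi_{i,i-1}=b$, $\Phi_{ii}=v_i$ and $\Phi_{i,i+1}=c$. Consider
$$\mathbf X_t=\Phi\mathbf X_{t-1}+\varepsilon_t,\qquad\varepsilon_t\sim N(\mathbf 0,\mathbf I-\Phi\Phi').$$
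Then $\Gamma_0=\mathbf I$, $\Gamma_1=\Phi$, and Proposition 1(i) applies. The matrix $\Phi$ is similar to the symmetric tridiagonal matrix with off-diagonal entries $\sqrt{bc}$. So its eigenvalues are real, and $\mu(\Gamma_1)$ converges to the density of states $\nu$ of the corresponding infinite matrix. Let $V$ be the potential of $\nu$.

**Proposition 2** *Let $\log p=n^{o(1)}$, $l\le n^{1/2-\gamma}$ for some $\gamma>0$, $l\log n=o(p)$ and $\log n/(2l)\to\kappa<\infty$. For almost every $(v_i)$, the limit of $\mu(\mathbf B_l(\hat\Gamma_1))$ has potential*
$$\max\{V(z),\ \log b-\kappa\}.$$
*The limit equals $\nu$ if and only if $\kappa\ge\log b-\inf_zV(z)$. If $v_i\equiv0$, it is the law of*
$$be^{-h}e^{\mathrm i\theta}+ce^{h}e^{-\mathrm i\theta},\qquad h=\min\{\kappa,\tfrac12\log(b/c)\},$$
*with $\theta$ uniform on $[0,2\pi]$.*

For $v_i\equiv0$ we thus have $\kappa_*=\frac12\log(b/c)$, which gives (2). For instance, if $b=0.4$ and $c=0.1$, the true eigenvalues fill $[-0.4,0.4]$. As $l/\log n$ grows beyond $1/\log4$, the limit passes through confocal ellipses towards the one with semi-axes $0.5$ and $0.3$.

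### 2.4 Comparison with previous studies

The proof of Theorem 1 uses the data only through $D_n$ and through a Gaussian component of the in-band entries (Lemma 3). The theorem therefore also covers a section of $\mathbf A$ that is perturbed by independent $N(0,\sigma^2)$ variables and then banded. In that case $\sigma=n^{-1/2}$ and $\kappa=\lim l^{-1}\log(1/\sigma)$. We compare it with the literature in this form.

Regularization towards the Brown measure by noise in all entries goes back to Śniady (2002) and Guionnet et al. (2014). For polynomially small noise, Basak et al. (2019) treated triangular Toeplitz, twisted Toeplitz and i.i.d. bidiagonal matrices. Basak et al. (2020) and Sjöstrand and Vogel (2021) treated general Toeplitz matrices; see Basak (2025) for a survey. Some of these results allow more general noise laws than ours. The general criterion of Vogel and Zeitouni (2021) requires a polynomial lower bound on the smallest singular value, and such bounds are not available for band noise (see the discussion in Han 2025).

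Theorem 1 shows that $l\gg\log(1/\sigma)$ noisy diagonals already produce the Brown measure, for every ergodic matrix with exponential decay. It also identifies the intermediate laws at $l\asymp\log(1/\sigma)$. Giandinoto and Shapiro (2026) studied small perturbations of tridiagonal twisted Toeplitz matrices within their three diagonals. Han (2025) proved the circular law for block band matrices of pure noise with growing bandwidth. Neither setting contains the transition found here.

Several ideas in the proof are borrowed. Diagonal conjugation is the device of Schmidt and Spitzer (1960) and Hatano and Nelson (1996). The unconstrained minimum of (3) is Hirschman's (1967) potential, and it underlies the amoeba formula of Wang et al. (2024). Expansion of a noisy determinant into minors was used by Feldheim et al. (2015) and Basak et al. (2020). The former paper also found noise-dependent limits on a logarithmic scale, for Jordan blocks of logarithmic size under full noise.

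The measures in Proposition 2 are those obtained by Goldsheid and Khoruzhenko (2000) for tridiagonal matrices with periodic boundary conditions, with the asymmetry reduced by $\kappa$. The integrality of slopes in Lemma 5 is an analogue of the quantization in Avila (2015).

### 2.5 Conclusions

At a positive lag, a bandwidth chosen for the operator norm can give an inconsistent eigenvalue distribution, and can turn a real spectrum into a complex one. The transition occurs at bandwidths of order $\log n$. We have found the limit throughout this transition and, for Toeplitz matrices with finitely many diagonals, the exact threshold.

We have not treated rates of convergence or individual outlying eigenvalues. We also leave open the removal of (C2), and the regime $l=o(\log n)$ for non-Toeplitz matrices.

## Appendix

Below, matrices have rows indexed by $[p]$ and columns indexed by $\mathbb Z$. A $p\times p$ matrix is extended by zero columns. For $h\ge0$ put
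$$|\mathbf M|_{i,h}=\sum_j|m_{ij}|e^{h|i-j|},\qquad|\mathbf M|_h=\max_i|\mathbf M|_{i,h}.$$

A *pair* $(I,J)$ consists of sets $I\subset[p]$ and $J\subset\mathbb Z$ of equal size. We attach to it the number $r=p-|I|$, the value $L(\mathbf M)=\log|\det\mathbf M_{IJ}|$ (zero for the empty pair), and
$$\phi(x)=\#\{i\in I:i>x\}-\#\{j\in J:j>x\},\qquad W=\sum_{x\in\mathbb Z}|\phi(x)|.$$

For any bijection $\pi:I\to J$ we have $\phi(x)=\sum_i\{\mathbf 1(i>x)-\mathbf 1(\pi i>x)\}$. Hence $W\le\sum_i|i-\pi i|$, with equality for the increasing bijection. The Leibniz formula then gives
$$L(\mathbf M)\le|I|\log|\mathbf M|_h-hW.\tag{5}$$
Deleting $i$ from $I$ and $j$ from $J$ changes $W$ by at most $|i-j|$.

For $u:\mathbb Z\to\mathbb R$ put $\mathbf M^u=(e^{u(i)-u(j)}m_{ij})$ and $u'(x)=u(x+1)-u(x)$. We write $\mathbf M^s$ when $u(x)=sx$. Summation by parts gives
$$L(\mathbf M^u)=L(\mathbf M)+\sum_x\phi(x)u'(x).\tag{6}$$

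For $\lambda,h\ge0$ define
$$H(\mathbf M;\lambda,h)=\sup_{(I,J)}\{L(\mathbf M)-\lambda r-hW\}.$$
Unlike the determinant, this quantity is stable under small perturbations.

**Lemma 1** *For matrices with summable rows the following hold.*

*(i) $H(\mathbf M+\mathbf F;\lambda,h)\le H(\mathbf M;\lambda,h)+\sum_i\log(1+e^\lambda|\mathbf F|_{i,h})$.*

*(ii) $H(\mathbf M;\lambda,0)\le\frac12\log\det(\mathbf M\mathbf M^*+e^{-2\lambda})$.*

*(iii) If $\mathbf N$ is $p\times p$ and $\mathbf M=\mathbf N+\mathbf F$, then*
$$\tfrac12\log\det(\mathbf M\mathbf M^*)\le H(\mathbf N;\lambda,0)+pe^{-\lambda}+\sum_i\log(1+e^{2\lambda}|\mathbf F|_{i,0}).$$

*Proof* By multilinearity in the rows,
$$|\det(\mathbf M+\mathbf F)_{IJ}|\le\sum_{R\subset I}\sum_{\pi}|\det\mathbf M_{I\setminus R,\,J\setminus\pi R}|\prod_{i\in R}|f_{i,\pi i}|,\tag{7}$$
where $\pi$ runs over injections $R\to J$. The logarithm of the minor on the right is at most
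$$H(\mathbf M;\lambda,h)+\lambda(r+|R|)+hW+h\sum_{i\in R}|i-\pi i|.$$
Summing over $\pi$ and $R$ gives (i).

Part (ii) follows from the Cauchy–Binet identity
$$\det(\mathbf M\mathbf M^*+e^{-2\lambda})=\sum_{(I,J)}e^{-2\lambda r}|\det\mathbf M_{IJ}|^2.$$

For (iii), we have $\det(\mathbf M\mathbf M^*)^{1/2}\le\sum_J|\det\mathbf M_{[p]J}|$. By (7), applied to $\mathbf N+\mathbf F$, this sum is at most
$$e^{H(\mathbf N;\lambda,0)}\sum_{R\subset[p]}\binom p{|R|}\prod_{i\in R}e^\lambda|\mathbf F|_{i,0}.$$
It remains to use $\binom pr\le(1+e^{-\lambda})^pe^{\lambda r}$. $\square$

A pair is *matched* if $J\subset[p]$ and there is a bijection $\pi:[p]\setminus I\to[p]\setminus J$ with $|i-\pi i|\le l$ for all $i$.

**Lemma 2** *Let $\mathbf N$ be $p\times p$, $h>0$ and $\lambda+\log|\mathbf N|_h<hl$. Then some matched pair satisfies $L(\mathbf N)-\lambda r\ge H(\mathbf N;\lambda,h)$.*

*Proof* Put $\psi(d)=hd\,\mathbf 1(d>l)$. Maximize
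$$\Theta=L(\mathbf N)-\lambda r-\sum_{i\notin I}\psi(|i-\pi i|)$$
over pairs with $J\subset[p]$ and bijections $\pi:[p]\setminus I\to[p]\setminus J$. The complementary sets have the function $-\phi$ in place of $\phi$, so the increasing $\pi$ has total displacement $W$. Hence $\max\Theta\ge H(\mathbf N;\lambda,h)>-\infty$. It suffices to show that a maximizer has $|i-\pi i|\le l$ for all $i$.

Suppose that $j=\pi i$ and $|i-j|>l$. By symmetry we may take $i>j$. Put $i'=j+l$, so that $j<i'<i$. For every $j'$,
$$|i-j'|\le|i-j|-l+|i'-j'|.\tag{8}$$

First let $i'\in I$. Expansion along row $i'$ gives $j'\in J$ such that
$$|\det\mathbf N_{I\setminus i',\,J\setminus j'}|\ge e^{h|i'-j'|}\,|\det\mathbf N_{IJ}|\,/\,|\mathbf N|_h.$$
Delete $i'$ and $j'$, and set $\pi i'=j$ and $\pi i=j'$. By (8), $\Theta$ increases by at least $hl-\lambda-\log|\mathbf N|_h>0$.

Now let $i'\notin I$ and $j'=\pi i'$. Exchange the partners of $i$ and $i'$. If $|i'-j'|>l$, then $\Theta$ increases by at least $hl$, by (8). Otherwise $j<j'<i+l$, because $j'\ne j$. Then $|i-j'|<|i-j|$, and again $\Theta$ strictly increases.

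Each case contradicts maximality. $\square$

**Lemma 3** *Suppose (C2) and (C3) hold. Fix $z$ and put $\mathbf N=\mathbf B_l(\hat\Gamma_k)-z$. There is a non-random sequence $\lambda_n\sim\frac12\log n$ such that, with probability tending to one, all matched pairs satisfy*
$$\log|\det\mathbf N|\ge L(\mathbf N)-\lambda_nr-8p/\log n.$$

*Proof* **Step 1: a Gaussian component.** Let $n_0=\lfloor n/(2k+1)\rfloor$ and $\mathcal T=\{(2k+1)j-k:1\le j\le n_0\}$. The triples $\{t-k,t,t+k\}$, $t\in\mathcal T$, are disjoint subsets of $[n]$. Let $\mathcal F$ be generated by all the $\mathbf Y_t$ and by the $\mathbf Z_t$ with $t\notin\mathcal T$. Then $\hat\Gamma_k$ is an $\mathcal F$-measurable matrix plus
$$\frac\tau{n-k}\sum_{t\in\mathcal T}(\mathbf Z_t\mathbf X_{t-k}'+\mathbf X_{t+k}\mathbf Z_t'),$$
so it is conditionally Gaussian. For real numbers $c_{ij}$ vanishing outside the band,
$$\operatorname{Var}\Big(\sum_{i,j}c_{ij}\hat\gamma_{ij}\,\Big|\,\mathcal F\Big)=\frac{\tau^2}{(n-k)^2}\sum_i\|\Xi_i\mathbf c_i\|^2.$$
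Here $\mathbf c_i=(c_{ij},c_{ji})_{|j-i|\le l}$, and $\Xi_i$ has the rows $(X_{t-k,j},X_{t+k,j})_{|j-i|\le l}$, $t\in\mathcal T$.

Given $(\mathbf Y_t)$, the matrix $\Xi_i$ is a fixed $n_0\times d$ matrix, with $d\le4l+2$, plus $\tau$ times a standard Gaussian matrix. Project onto an $(n_0-d)$-dimensional subspace orthogonal to the columns of the fixed matrix. The smallest singular value of a standard Gaussian $m\times d$ matrix is less than $\sqrt m-\sqrt d-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Hence, for large $n$, all the $\Xi_i$ have smallest singular value at least $\tau\sqrt{n_0}/2$, on an event in $\mathcal F$ of probability at least $1-pe^{-n_0/32}\to1$.

On this event the conditional covariance matrix of the in-band entries is at least $\sigma^2\mathbf I$, where $\sigma=c_0n^{-1/2}$ and $c_0>0$ is a constant. So, conditionally, $\mathbf N$ has the law of $\mathbf N_0+\sigma\mathbf G$, where $\mathbf G$ has i.i.d. $N(0,1)$ entries in the band and is independent of $\mathbf N_0$. We may therefore treat $\mathbf N_0$ as fixed. Note that $\det\mathbf N\ne0$ almost surely.

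**Step 2: negative moments.** Fix a matched pair, with matching $(i_1,j_1),\dots,(i_r,j_r)$. Let $\Delta_m$ be the minor of $\mathbf N$ with rows $I\cup\{i_1,\dots,i_m\}$ and columns $J\cup\{j_1,\dots,j_m\}$. It is an affine function of $G_{i_mj_m}$ with slope $\pm\sigma\Delta_{m-1}$, and $\Delta_0,\dots,\Delta_{m-1}$ do not involve this variable.

For $\xi\sim N(0,1)$ and $w\in\mathbb C$ we have $E|\xi+w|^{-1/2}\le E|\xi|^{-1/2}<2$. Integrating in the order $m=r,\dots,1$, we get
$$E\,\big|\sigma^r\det\mathbf N_{IJ}/\det\mathbf N\big|^{1/2}\le2^r.$$
With $\theta=1/\log n$, it follows that
$$E\sum_{\text{matched pairs}}\theta^{2r}\Big|\frac{\sigma^r\det\mathbf N_{IJ}}{\det\mathbf N}\Big|^{1/2}\le\sum_r\binom pr^2(2\theta^2)^r\le e^{3\theta p}.$$
By Markov's inequality, every term is at most $e^{4\theta p}$ with probability at least $1-e^{-\theta p}\to1$. This is the assertion with $\lambda_n=-\log(\sigma\theta^4)$. $\square$

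From now on $z$ is fixed, $g=g_z$, and $\mathbf M$ consists of the rows of $\mathbf A-z$ with indices in $[p]$. Thus $\mathbf M^s(\mathbf M^s)^*=(\mathbf R_s)_{[p][p]}$. In Lemmas 4 and 5, "almost surely" refers to $\mathbf A$, and $p\to\infty$.

**Lemma 4** *Let $S$ be a finite set of numbers $s$ with $\sum_d\bar a_de^{|sd|}<\infty$. Almost surely the following hold.*

*(i) $(2p)^{-1}\log\det(\mathbf R_s)_{[p][p]}\to g(s)$ for $s\in S$.*

*(ii) If $g$ is finite on $S$, then for every sequence $\lambda\to\infty$,*
$$H(\mathbf M^u;\lambda,0)\le\sum_{x\in[p]}g(u'(x))+o(p).$$
*This holds uniformly over all $u$ such that $u'$ takes values in $S$ and is constant on each of at most three intervals partitioning $[p]$.*

*Proof* The entries of $\mathbf R=\mathbf R_s$ are bounded by a summable function of $i-j$. For an interval $Q\subset[p]$ and fixed $m$, the difference between $\operatorname{tr}(\mathbf R_{QQ})^m$ and $\sum_{x\in Q}(\mathbf R^m)_{xx}$ comes from closed paths that leave $Q$. The contribution of paths starting at $x$ tends to zero as the distance from $x$ to the ends of $Q$ grows. So the difference is $o(p)$, uniformly in $Q$. Birkhoff's theorem and polynomial approximation now give, for every $\eta>0$,
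$$\log\det(\mathbf R+\eta)_{QQ}=|Q|\,\big\langle(\log(\mathbf R+\eta))_{00}\big\rangle+o(p),\tag{9}$$
again uniformly in $Q$. Letting $\eta\downarrow0$ gives the upper bound in (i).

For the lower bound we may assume $g(s)>-\infty$. Jensen's inequality for spectral measures gives $\log(v^*\mathbf Rv)\ge v^*(\log\mathbf R)v$ for unit vectors $v$. Summing over an orthonormal eigenbasis of $\mathbf R_{[p][p]}$, we obtain
$$\log\det\mathbf R_{[p][p]}\ge\sum_{x\in[p]}(\log\mathbf R)_{xx}.$$
Birkhoff's theorem completes the proof of (i).

For (ii), let $\tilde{\mathbf M}$ be the matrix whose row $x$ is row $x$ of $\mathbf M^s$ with $s=u'(x)$. Put $h=\max_{s\in S}|s|$. If $x$ is at distance $D$ from the ends of its interval, then
$$|\mathbf M^u-\tilde{\mathbf M}|_{x,0}\le2\sum_{|d|\ge D}\bar a_de^{h|d|}.$$
These row norms sum to $o(p)$. For fixed $\lambda$, Lemma 1(i), Lemma 1(ii) and Fischer's inequality give
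$$H(\mathbf M^u;\lambda,0)\le\tfrac12\sum_Q\log\det(\mathbf R_{s(Q)}+e^{-2\lambda})_{QQ}+o(p),$$
where $Q$ runs over the intervals and $s(Q)$ is the value of $u'$ on $Q$. Now use (9), monotone convergence as $\lambda\to\infty$, and the fact that $H$ is non-increasing in $\lambda$. $\square$

**Lemma 5** *Suppose $\kappa>0$, $\sum_d\bar a_de^{h|d|}<\infty$ for all $h<\kappa$, and $g(0)>-\infty$. On $(-\kappa,\kappa)$ the function $g$ is finite, convex and piecewise linear with integer slopes. For $0<h<\kappa$, almost surely there are pairs $([p],J)$ with*
$$L(\mathbf M)-hW\ge p\min_{|s|\le h}g(s)-o(p).$$

*Proof* All pairs in this proof have $I=[p]$. Then $\phi(x)-\phi(x-1)=-\mathbf 1(x\notin J)$ for $x\in[p]$, so $\phi$ is non-increasing on $[p]$. Write $L_s(J)=L(\mathbf M^s)=L_0(J)+s\sum_x\phi(x)$.

**Step 1: optimal sets.** By the Cauchy–Binet formula and Lemma 4(i),
$$\frac1{2p}\log\sum_Je^{2L_s(J)}\to g(s).\tag{10}$$
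The left side is convex in $s$, so $g$ is convex. It is finite because $2g(0)\le g(s)+g(-s)$.

If $J=\{j_1<\dots<j_p\}$, then the sequence $j_i-i$ is non-decreasing and $\sum_i|j_i-i|=W$. Thus $J$ is determined by two integer partitions of total size $W$, and there are $e^{\mathcal O(\sqrt W)}$ sets with a given $W$. By (5), $L_s(J)\le C_1p-c_1W$ with $c_1>0$. So for a large constant $C_2$, the terms of (10) with $W>C_2p$ sum to at most $e^{2p(g(s)-1)}$, and only $e^{o(p)}$ terms remain.

Consequently, any family of sets whose terms sum to $e^{2pg(s)+o(p)}$ contains a set with $L_s(J)=pg(s)+o(p)$. We call such a sequence of sets *$s$-optimal*.

**Step 2: the slopes.** Let $J$ be $s$-optimal and $w\in\mathbb R$. Put $\chi=\operatorname{sign}(\phi-w\mathbf 1_{[p]})$, which is monotone on $[p]$. For small rational $\delta>0$, apply (6) and Lemma 4(ii) with $u'=s+\delta\chi$. This gives
$$\delta\sum_x|\phi(x)-w\mathbf 1_{[p]}(x)|\le\sum_{x\in[p]}\big\{g(s+\delta\chi(x))-g(s)-\delta w\chi(x)\big\}+o(p).\tag{11}$$
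If $g'(s)$ exists, take $w=g'(s)$, let $p\to\infty$, and then let $\delta\downarrow0$. We obtain
$$\sum_x|\phi(x)-g'(s)\mathbf 1_{[p]}(x)|=o(p).\tag{12}$$
Since $\phi$ is integer-valued, $g'(s)$ is an integer. A convex function with this property is piecewise linear.

**Step 3: the minimizer.** Let $s_0$ minimize $g$ on $[-h,h]$, and let $w_-\le w_+$ be the one-sided slopes at $s_0$. Choose points $s_\pm$ inside the linear pieces on either side of $s_0$, and choose $s_\pm$-optimal sets $J_\pm$. By (12), both sets are $s_0$-optimal, and
$$L_0(J_\pm)-hW=p\,\{g(s_0)-s_0w_\pm-h|w_\pm|\}+o(p).$$
If $w_-\ge0$, then $w_-=0$ or $s_0=-h$, and $J_-$ has the required property. If $w_+\le0$, the same holds for $J_+$.

**Step 4: the case $w_-<0<w_+$.** By (12) and monotonicity, there is an interval $[x_0,x_1]\subset[p]$ of length $p-o(p)$ on which $J_\pm$ have $\phi=w_\pm$. Put $\mathcal C=(x_0,x_1]$. A set $J$ contains $\mathcal C$ exactly when $\phi$ is constant on $[x_0,x_1]$. The constant is then $p-x_1-|J\cap(x_1,\infty)|$.

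The columns of $\mathbf M^{s_0}$ indexed by $\mathcal C$ are linearly independent, since $\mathcal C\subset J_\pm$. Let $y_j$ be the projection of column $j$ onto the orthogonal complement of their span. On this complement define $\mathbf G_-=\sum_{j\le x_0}y_jy_j^*$ and $\mathbf G_+=\sum_{j>x_1}y_jy_j^*$. The Cauchy–Binet formula gives
$$\sum_{J\supset\mathcal C}e^{2L_{s_0}(J)}\zeta^{|J\cap(x_1,\infty)|}=\text{const}\cdot\det(\mathbf G_-+\zeta\mathbf G_+).$$
The value at $\zeta=1$ is positive. By simultaneous diagonalization, the polynomial is a positive multiple of $\prod_i(1-\theta_i+\theta_i\zeta)$ with $\theta_i\in[0,1]$. Its coefficients are therefore unimodal.

The coefficients corresponding to $\phi=w_-$ and $\phi=w_+$ are both $e^{2pg(s_0)+o(p)}$. By unimodality and (10), so is the coefficient corresponding to $\phi=0$. By Step 1 there is an $s_0$-optimal set $J$ with $\phi=0$ on $[x_0,x_1]$. For this set, (11) with $w=0$ gives $W=o(p)$. Hence $L_0(J)-hW=pg(s_0)+o(p)$. $\square$

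The last lemma is standard.

**Lemma 6** *Let $\mu_n$ be random probability measures supported in a fixed disc with probability tending to one. Suppose that for almost every $z$ their potentials converge in probability to a finite non-random limit $U(z)$. Then $\mu_n$ converges weakly in probability to a probability measure whose potential equals $U$ almost everywhere.*

*Proof* Potentials of probability measures on a disc are bounded in $L^2_{\rm loc}$. By Fubini's theorem and uniform integrability, the potentials of $\mu_n$ converge to $U$ in $L^1_{\rm loc}$ in probability. The map sending a measure to its potential is continuous and injective from the weakly compact set of probability measures on the disc into $L^1_{\rm loc}$. Its image is therefore closed and its inverse is continuous. $\square$

**Proof of Theorem 1** Fix $z$ with $g(0)>-\infty$. If $\kappa>0$, fix a rational $h\in(0,\kappa)$. If $\kappa=0$, put $h=0$. Let $s_0$ be the smallest minimizer of $g$ on $[-h,h]$, and put $m=g(s_0)$. By Fubini's theorem, almost every realization of $\mathbf A$ satisfies the conclusions of Lemmas 4 and 5 used below for almost every $z$ and all these $h$.

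**Step 1: the perturbation.** Put $\mathbf N=\mathbf B_l(\hat\Gamma_k)-z$ and $\mathbf F=\mathbf N-\mathbf M$. Call a row exceptional if it is excluded in (C1) or is among the first or last $l$ rows. There are $o(p/\log n)$ such rows. For the other rows,
$$|\mathbf F|_{i,h}\le e^{hl}\{(2l+1)D_n+n^{-1/2}\}+\sum_{|d|>l}\bar a_de^{h|d|}.$$
By (L$_\kappa$), for a sufficiently small $\epsilon>0$ the right side is at most $n^{-3\epsilon}$ with probability tending to one. We work on the intersection of this event with the event in Lemma 3. There the exceptional rows satisfy $|\mathbf F|_{i,h}=\mathcal O(1)$. With $\lambda=\epsilon\log n$ we get
$$\sum_i\log(1+e^{2\lambda}|\mathbf F|_{i,h})=o(p).\tag{13}$$

**Step 2: the upper bound.** We have $|\mathbf F^{s_0}|_{i,0}\le|\mathbf F|_{i,h}$. So Lemma 1(i), Lemma 4(ii) and (13) give $H(\mathbf N^{s_0};\lambda/4,0)\le pm+o(p)$. By (6), uniformly over all pairs,
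$$L(\mathbf N)-hW\le L(\mathbf N^{s_0})\le pm+\lambda r/4+o(p).\tag{14}$$
In particular, $\log|\det\mathbf N|\le pm+o(p)$.

**Step 3: a large minor.** We have $H(\mathbf N;\lambda,h)\ge pm-o(p)$. For $\kappa>0$ this follows from Lemma 5, Lemma 1(i) and (13). For $\kappa=0$ it follows from Lemma 4(i), Lemma 1(iii) and (13). Comparing with (14), we see that a maximizing pair satisfies
$$r\log n=o(p),\qquad L(\mathbf N)-hW\ge pm-o(p).\tag{15}$$

**Step 4: the lower bound for $\kappa>0$.** Let $K\ge1$ be a constant bounding $|\mathbf N|_h$, and put $\tilde\lambda=hl-\log K-1$. Then $\lambda_n/\tilde\lambda\to\kappa/h$. By (15), $H(\mathbf N;\tilde\lambda,h)\ge pm-o(p)$. Lemma 2 gives a matched pair with
$$L(\mathbf N)-\tilde\lambda r\ge pm-o(p).$$
By (5), $L(\mathbf N)\le p\log K_0$, where $K_0=1+|z|+\sum_d\bar a_d$ does not depend on $h$. So this pair has $\tilde\lambda r\le p(\log K_0-m)+o(p)$. Lemma 3 now yields
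$$\frac1p\log|\det\mathbf N|\ge m-\Big(\frac\kappa h-1\Big)(\log K_0-m)-o(1).$$
As $h\uparrow\kappa$, we have $m\to U_\kappa(z)$, which is finite by convexity. Together with Step 2, this proves (4).

**Step 5: the lower bound for $\kappa=0$.** Put $h_n=\lambda/l\to0$. If $\epsilon$ was chosen small enough, then
$$\sum_{|d|\le l}\bar a_d(e^{h_n|d|}-1)\to0.$$
In case (b) this follows by dominated convergence. In case (a), split the sum at $|d|=\sqrt l$ and take $\epsilon<\alpha\gamma/2$. We also have $e^{h_nl}(2l+1)D_n\le n^{-2\epsilon}$. Hence $|\mathbf N|_{h_n}=\mathcal O(1)$, and $|\mathbf N^u-\mathbf N|_0\to0$ uniformly over all $u$ with $|u'|\le h_n$.

Take the pair in (15) and $u'=h_n\operatorname{sign}\phi$. Let $\lambda'\to\infty$ sufficiently slowly. By (6), Lemma 1(i), (13) and Lemma 4(ii),
$$L(\mathbf N)+h_nW=L(\mathbf N^u)\le H(\mathbf M;\lambda',0)+\lambda'r+o(p)\le pm+o(p).$$
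Thus $h_nW=o(p)$, and so $H(\mathbf N;\lambda/2,h_n)\ge pm-o(p)$.

Since $h_nl=\lambda$, Lemma 2 applies for large $n$. It gives a matched pair with $L(\mathbf N)-\lambda r/2\ge pm-o(p)$. By (14), this pair has $r\log n=o(p)$. Lemma 3 gives $\log|\det\mathbf N|\ge pm-o(p)$, which proves (4).

Finally, $|\mathbf B_l(\hat\Gamma_k)|_0\le1+\sum_d\bar a_d$ with probability tending to one, and this bounds the eigenvalues. Lemma 6 completes the proof. $\square$

**Proof of Theorem 2** By (3) and Jensen's formula,
$$g_z(s)=\log|a_{q'}|-qs+\sum_j\max\{s,s_j(z)\}.$$
The minimizers of $g_z$ form the interval $[s_q(z),s_{q+1}(z)]$. Denote the minimum by $U_\infty(z)$. The functions $s_j$, $U_\kappa$ and $U_\infty$ are continuous.

We use two classical facts; see Böttcher and Grudsky (2005).

- The Schmidt–Spitzer set $\Lambda=\{z:s_q(z)=s_{q+1}(z)\}$ is non-empty and has zero area.
- Suppose a Laurent polynomial $f$ has no zeros on the unit circle and has winding number zero. Then its $p\times p$ Toeplitz matrices have uniformly bounded inverses for large $p$, and $p^{-1}\log|\det|$ converges to the mean of $\log|f|$ over the circle.

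For $z\notin\Lambda$ choose $s\in(s_q(z),s_{q+1}(z))$. The second fact applies to $f(\zeta)=a(e^s\zeta)-z$, whose Toeplitz matrix is $(\Gamma_k-z)^s$. So $p^{-1}\log|\det(\Gamma_k-z)|\to U_\infty(z)$. By Lemma 6, $\mu(\Gamma_k)$ converges to Hirschman's measure $\mu_\infty$, which has potential $U_\infty$.

Passing to subsequences, we may assume that $\log n/(2l)\to\kappa\in[0,\infty]$. If $\kappa=\infty$, the operator norm of $(\mathbf B_l(\hat\Gamma_k)-\Gamma_k)^s$ is at most $(2l+1)e^{|s|l}D_n=o_P(1)$. The bound on the inverses then shows that the normalized log-determinant of $\mathbf B_l(\hat\Gamma_k)-z$ also tends to $U_\infty(z)$. The limit measure is $\mu_\infty$.

If $\kappa<\infty$, the limit is $\mu_\kappa$ by Theorem 1. By continuity, $\mu_\kappa=\mu_\infty$ if and only if $U_\kappa=U_\infty$ everywhere. This means that $[s_q(z),s_{q+1}(z)]$ meets $[-\kappa,\kappa]$ for every $z$, that is, $\kappa\ge\kappa_*$. The criterion follows.

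Since $\Lambda\ne\emptyset$, we have $\kappa_*\ge0$. Since $s_q\to-\infty$ and $s_{q+1}\to\infty$ as $z\to\infty$, we have $\kappa_*<\infty$. The winding number about a point $z$ off the curve is $\#\{j:s_j(z)<0\}-q$. It is non-zero exactly when $\max\{s_q(z),-s_{q+1}(z)\}>0$. The points off the curve are dense, which proves the last assertion. $\square$

**Proof of Proposition 1** (i) The eigenvalues of the covariance matrix of the whole sample lie between two positive constants. Subtracting a small multiple of the identity gives (C2). Each $\hat\gamma_{ij}$ is a quadratic form in a standard Gaussian vector, with rank $\mathcal O(n)$ and operator norm $\mathcal O(1/n)$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) gives, for some $c_2>0$,
$$P(|\hat\gamma_{ij}-\gamma_{ij}|>x)\le2e^{-c_2n\min(x,x^2)}.$$
A union bound finishes the proof.

(ii) The observed process is linear in the innovations enlarged by the measurement errors. So $\hat\gamma_{ij}-\gamma_{ij}$ is a linear combination, with uniformly summable coefficients, of time averages of centred products of two innovation coordinates at fixed lags. Each such sequence of products is a martingale difference sequence bounded in $L^\beta$. The inequalities of Burkholder and Minkowski give $\|\hat\gamma_{ij}-\gamma_{ij}\|_{L^\beta}=\mathcal O(n^{-1/2})$. Hence $ED_n^\beta=\mathcal O(p^2n^{-\beta/2})$. $\square$

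**Proof of Proposition 2** By Proposition 1(i), Theorem 1 applies with $\mathbf A$ the infinite version of $\Phi$. The off-diagonal entries of $\mathbf A^s$ are $be^s$ and $ce^{-s}$. Put $s_*=-\frac12\log(b/c)$. Then $\mathbf A^{s_*-x}$ is the transpose of $\mathbf A^{s_*+x}$. The Fuglede–Kadison determinant is invariant under transposition, so $g_z$ is symmetric about $s_*$. Since $\mathbf A^{s_*}$ is symmetric, $g_z(s_*)=V(z)$.

As $s\to\infty$, the operator $(\mathbf A^s-z)/(be^s)$ converges in norm to the unitary shift. Hence $g_z(s)=s+\log b+o(1)$. By Lemma 5, for almost every $z$ the only possible slopes to the right of $s_*$ are $0$ and $1$. Therefore $V(z)\ge s_*+\log b$, and
$$g_z(s)=\max\{V(z),\,s+\log b\}\qquad\text{for }s\ge s_*.$$
It follows that
$$U_\kappa(z)=g_z(\max\{s_*,-\kappa\})=\max\{V(z),\log b-\kappa\}.$$
Subharmonic functions that agree almost everywhere are equal, which gives the first two assertions. The last one follows from (3). $\square$
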